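# A SHORT PROOF OF THE REGRET BOUND FOR ASYNCHRONOUS ONLINE ADMM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits the sublinear regret bound of Matamoros for the asynchronous online alternating direction method of multipliers. We observe that, whichever nodes are active, each time slot amounts to two ordinary proximal steps on one primal state, taken with respect to one fixed quadratic form. The bound then follows by adding up a single elementary inequality. The proof is self-contained. It also removes one of the original assumptions and reduces the factor $\tau^2$ to $\tau$, where $\tau$ bounds the idle periods.

***Index Terms*—** Consensus, ADMM, online learning, incremental proximal method.

## 1. INTRODUCTION

The alternating direction method of multipliers (ADMM) is a standard tool for making a network of nodes agree on a common decision. When data arrive as a stream, the nodes must act before seeing their costs. When links fail or batteries run out, only some of them can update in a given slot. Matamoros [1] proposed an ADMM that copes with both difficulties and bounded its regret on the objective by $O(\sqrt T)$.

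The analysis in [1] rests on a one-slot inequality whose derivation is omitted there. Complete derivations of such inequalities, in the synchronous case, are given by Wang and Banerjee [2] and by Ouyang, He and Gray [3]. They write the optimality conditions of the two primal updates, express them through the new multiplier, and convert the cross terms into squared distances. For batch ADMM, Lu and Yang [4] obtain a short proof by assembling the optimality conditions into a primal-dual proximal point iteration, a viewpoint that goes back to Eckstein and Bertsekas [5]. We know of no later proof of the asynchronous online bound itself.

In this paper, we reduce the algorithm to the incremental proximal method [6]. The idea is to let an active node overwrite its stored consensus value with its own new action, after which the master overwrites it again. Each overwriting is a plain proximal minimization. Unlike [2, 3], we need no subgradient optimality conditions, and no cross term between the two updates arises. Unlike [4, 5], we keep the multipliers out of the state. Stale consensus values, which require their own telescoping argument in [1], need no treatment at all.

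## 2. SYSTEM MODEL

A master coordinates the nodes $\mathcal N=\{1,\dots,N\}$ during the slots $t=0,\dots,T-1$. Node $i$ has a cost $f_{i,t}:\mathbb R^m\to\mathbb R$ in slot $t$, and the master has a regularizer $h:\mathbb R^m\to\mathbb R$. Given a compact convex set $\mathcal X\subset\mathbb R^m$, the batch consensus problem reads

$$\min_{\{x_i\in\mathcal X\},\,z}\ \sum_{t=0}^{T-1}\Big(\sum_{i\in\mathcal N}f_{i,t}(x_i)+h(z)\Big)\quad\text{s.t.}\quad x_i=z\ \ \forall i. \tag{1}$$

We fix a solution and write $u$ for the common value $x_i^\star=z^\star\in\mathcal X$. All norms are Euclidean.

### 2.1. Proximal steps: Review

Let $Q$ be a nonnegative quadratic form, $\phi$ a convex function and $\mathcal C$ a convex set. We call $p\to p^+$ a *proximal step* with cost $\phi$ and constraint $\mathcal C$ if

$$p^+\in\operatorname*{argmin}_{q\in\mathcal C}\ \phi(q)+Q(q-p). \tag{2}$$

An incremental proximal method is a sequence of such steps in which $\phi$ and $\mathcal C$ may change while $Q$ stays fixed.

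### 2.2. Online operation

Node $i$ commits to its action $x_{i,t}$ before learning $f_{i,t}$, and the master plays $z_t$. These actions are compared with the batch solution as follows.

**Definition 1.** *The regret on the objective is*

$$R=\sum_{t=0}^{T-1}\Big(\sum_{i\in\mathcal N}\big(f_{i,t}(x_{i,t})-f_{i,t}(u)\big)+h(z_t)-h(u)\Big). \tag{3}$$

### 2.3. Asynchronous operation

In slot $t$, only the nodes in a possibly empty set $\mathcal A_t\subseteq\mathcal N$ exchange messages with the master. Let $\bar t_i$ be the last slot before $t$ in which node $i$ was active, with $\bar t_i=-1$ if there is none. The node holds the last consensus value it received, $w_{i,t}=z_{\bar t_i+1}$, and its accumulated cost

$$g_{i,t}=\sum_{l=\bar t_i+1}^{t}f_{i,l}.$$

## 3. ASYNCHRONOUS ONLINE ADMM

We first state the hypotheses and then recall the algorithm.

**Assumption 1.**

*(a) Each $f_{i,t}$ is convex, and its subgradients at points of $\mathcal X\cup\{0\}$ have norm at most $L_x$.*

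*(b) The regularizer $h$ is convex and nonnegative, with $h(0)=0$.*

*(c) For all $i$ and $t$, we have $t-\bar t_i\le\tau$.*

*(d) The solution satisfies $\|u\|^2\le D$, and $z_0=x_{i,0}=\lambda_{i,0}=0$ for all $i$.*

These conditions follow from items (a)–(d) of [1, Assumption 1]. Its item (e), which bounds $f_{i,t}(x_i)-f_{i,t}(u)$ by a constant $F>0$, will not be used.

For parameters $\rho,\eta>0$, slot $t$ of the algorithm of [1] has three stages.

- Each active node computes

$$x_{i,t+1}=\operatorname*{argmin}_{x\in\mathcal X}\ g_{i,t}(x)+\lambda_{i,t}^\top x+\frac\rho2\|x-w_{i,t}\|^2+\frac\eta2\|x-x_{i,t}\|^2. \tag{4}$$

- The master computes

$$z_{t+1}\in\operatorname*{argmin}_{z}\ h(z)+\sum_{i\in\mathcal A_t}\Big(-\lambda_{i,t}^\top z+\frac\rho2\|z-x_{i,t+1}\|^2\Big). \tag{5}$$

- Each active node stores $w_{i,t+1}=z_{t+1}$ and sets

$$\lambda_{i,t+1}=\lambda_{i,t}+\rho\,r_{i,t},\qquad r_{i,t}=x_{i,t+1}-z_{t+1}. \tag{6}$$

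Idle nodes leave $x_i$, $w_i$ and $\lambda_i$ unchanged.

We have made two conventions of [1] explicit. The set $\mathcal X$ is convex, and the symbol $z_{\bar t_i}$ of [1] stands for the value received in slot $\bar t_i$, which is our $w_{i,t}$. The telescopic sum in [1, Eq. (19)] relies on this reading, and Section 4 shows that the theorem needs both conventions.

### 3.1. Regret Analysis

The main result is the following. Inequality (8) is [1, Theorem 1], with the value of $\eta$ chosen in its proof.

**Theorem 1.** *Under Assumption 1, for all $\rho,\eta>0$, the iterates (4)–(6) satisfy*

$$R\le\frac{N\tau L_x^2T}{2\eta}+\frac{N(\eta+\rho)D}{2}. \tag{7}$$

*In particular, for $\eta=\sqrt T$ and any $F\ge0$,*

$$R\le\frac{N\tau^2L_x^2+ND}{2}\sqrt T+\frac{ND\rho+2N\tau F}{2}. \tag{8}$$

*Proof.* The proof is given in Appendix A. □

## 4. RESULTS AND DISCUSSION

We first compare the two proofs. Completed along the lines of [2, Lemmas 1 and 2], the argument of [1] involves the steps in the left column below.

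| In [1], completed as in [2] | In Appendix A |
|---|---|
| Two subgradient inclusions, rewritten through $\lambda_{i,t+1}$ | Lemma 2, which compares function values |
| A four-point identity for the cross term and a three-point identity for the proximal term | Covered by the same lemma, with no cross term to rearrange |
| Separate telescopic sums for the actions and the stale consensus values, the latter with a case distinction | One sum over consecutive states |
| A separate estimate of the unreported costs, using item (e) | The estimate already used for the reported costs |

Our contribution is the reduction in Lemma 1, together with the accounting that removes $F$ and one factor $\tau$. The other tools are known. Lemma 2 is the classical three-point inequality [7]. Inequalities of this kind are chained over half-steps in the analysis of alternating minimization [8] and of primal-dual methods [9]. The multiplier identity behind (11) appears in [2], and the use of Young's inequality in (12) is standard (see, e.g., [3]). The grouping of costs between reports and the index shift in $h$ are as in [1].

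The sharper bound (7) also suggests a better tuning. For $L_x,D>0$, the choice $\eta=L_x\sqrt{\tau T/D}$ gives $R\le NL_x\sqrt{\tau DT}+N\rho D/2$.

Finally, we check that the two conventions of Section 3 cannot be dropped. Take $N=m=1$, $f_{1,t}(x)=-x$, $h(z)=|z|/4$ and $\rho=4$, with the node active in the odd slots only. In both cases below, $u=1$ has cost $-3/4$ per slot.

- For the nonconvex set $\mathcal X=\{0,1\}$, all iterates stay at $0$, so $R=3T/4$.
- For $\mathcal X=[0,1]$, suppose that (4) used the iterate with literal index $\bar t_i$ (initially $0$) in place of $w_{i,t}$. That iterate is always $0$, since it follows an empty slot. In an active slot, $x_{t+1}$ is then the projection of $(2-\lambda_t+\eta x_t)/(4+\eta)$ onto $[0,1]$, and $\lambda_{t+1}=\min\{\lambda_t+4x_{t+1},1/4\}$. By induction $\lambda_t\ge0$ and $x_t\le1/2$, so $R\ge T/4$.

In summary, the regret bound for asynchronous online ADMM is the basic estimate for a sequence of proximal steps, to which the multipliers only add a nonnegative square. As in [1], the bound concerns the objective and not the violation of the consensus constraints.

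## A. PROOF OF THEOREM 1

Adding a constant to a cost changes neither the iterates nor the regret, so we assume $f_{i,t}(u)=0$ for all $i,t$. Consider states $p=(z,\{x_i,w_i\}_{i\in\mathcal N})$ and the quadratic form

$$Q(p)=\sum_{i\in\mathcal N}\Big(\frac\eta2\|x_i\|^2+\frac\rho2\|w_i\|^2\Big).$$

Let $p_t=(z_t,\{x_{i,t},w_{i,t}\})$, so that $p_0=0$, and let $p^\star$ be the state whose components all equal $u$. Define $p_{t+1/2}$ from $p_t$ by overwriting *both* $x_i$ and $w_i$ with $x_{i,t+1}$, for every $i\in\mathcal A_t$.

**Lemma 1.** *The two halves of slot $t$ are proximal steps with the following costs and constraints.*

| Step | Cost $\phi$ | Constraint $\mathcal C$ |
|---|---|---|
| $p_t\to p_{t+1/2}$ | $\sum_{i\in\mathcal A_t}\big(g_{i,t}(x_i)+\lambda_{i,t}^\top x_i\big)$ | $w_i=x_i\in\mathcal X$ for $i\in\mathcal A_t$ |
| $p_{t+1/2}\to p_{t+1}$ | $h(z)-\sum_{i\in\mathcal A_t}\lambda_{i,t}^\top z$ | $w_i=z$ for $i\in\mathcal A_t$ |

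*Proof.* A component that is not named in a row enters (2) at most through $Q$, so it is optimal to leave it unchanged. For the other components, substitute the constraint into (2). The first row gives the problems (4) for $i\in\mathcal A_t$, and the second gives (5). □

The state $p^\star$ satisfies both constraints. The next lemma therefore applies to all $2T$ steps.

**Lemma 2.** *A proximal step $p\to p^+$ with $p^\star\in\mathcal C$ satisfies*

$$\phi(p^+)-\phi(p^\star)+Q(p^+-p)\le Q(p^\star-p)-Q(p^\star-p^+). \tag{9}$$

*Proof.* The proof is given in Appendix A.1. □

Add (9) over the $2T$ steps. The right-hand side telescopes, and the terms $\pm\lambda_{i,t}^\top u$ cancel within each slot. Discarding the nonnegative terms $\frac\rho2\|x_{i,t+1}-w_{i,t}\|^2$, we obtain

$$\begin{aligned}
&\sum_{t=0}^{T-1}\big(h(z_{t+1})-h(u)\big)\\
&+\sum_{t=0}^{T-1}\sum_{i\in\mathcal A_t}\Big(\lambda_{i,t}^\top r_{i,t}+\frac\rho2\|r_{i,t}\|^2\Big)\\
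&+\sum_{t=0}^{T-1}\sum_{i\in\mathcal A_t}\Big(g_{i,t}(x_{i,t+1})+\frac\eta2\|x_{i,t+1}-x_{i,t}\|^2\Big)+Q(p^\star-p_T)\ \le\ Q(p^\star).
\end{aligned} \tag{10}$$

We bound the three lines on the left from below.

The first line is at least the master's share of $R$, because $h(z_0)=0\le h(z_T)$.

By (6), each summand of the second line equals $(\|\lambda_{i,t+1}\|^2-\|\lambda_{i,t}\|^2)/(2\rho)$. The multipliers start at zero and change only in active slots, so this line equals

$$\frac1{2\rho}\sum_{i\in\mathcal N}\|\lambda_{i,T}\|^2\ge0. \tag{11}$$

For the third line, cut the horizon of each node $i$ into blocks after each of its active slots. A block has $n\le\tau$ slots, during which the node plays a single action $x$. It contributes $g(x)$ to $R$, where $g$ is the sum of its $n$ costs. By Assumption 1(a) and Young's inequality, every $y$ satisfies

$$g(x)\le g(y)+nL_x\|y-x\|\le g(y)+\frac\eta2\|y-x\|^2+n\,\frac{\tau L_x^2}{2\eta}. \tag{12}$$

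If the block ends with an active slot $t$, then $g=g_{i,t}$ and $x=x_{i,t}$, and we take $y=x_{i,t+1}$. Otherwise it is the node's last block and $x=x_{i,T}$. We then take $y=u$, so that $g(y)=0$ and $\frac\eta2\|y-x\|^2$ is one of the terms of $Q(p^\star-p_T)$. The block lengths add up to $NT$. Summing (12) thus shows that the third line is at least the nodes' share of $R$ minus $N\tau L_x^2T/(2\eta)$.

Altogether, (10) gives

$$R-\frac{N\tau L_x^2T}{2\eta}\le Q(p^\star)=\frac{N(\eta+\rho)}2\|u\|^2\le\frac{N(\eta+\rho)D}{2},$$

which is (7). Setting $\eta=\sqrt T$ and using $\tau\ge1$ and $F\ge0$ yields (8). □

### A.1. Proof of Lemma 2

Let $\Psi(q)=\phi(q)+Q(q-p)$ and $0<s<1$. Since $p^+$ minimizes $\Psi$ on the convex set $\mathcal C$, $\phi$ is convex and $Q$ is quadratic,

$$\Psi(p^+)\le\Psi\big((1-s)p^++sp^\star\big)\le(1-s)\Psi(p^+)+s\Psi(p^\star)-s(1-s)\,Q(p^\star-p^+).$$

Subtract $(1-s)\Psi(p^+)$, divide by $s$ and let $s\to0$. This gives $\Psi(p^+)\le\Psi(p^\star)-Q(p^\star-p^+)$, which is (9). □

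## B. REFERENCES

[1] J. Matamoros, "Asynchronous online ADMM for consensus problems," in *Proc. IEEE ICASSP*, 2017.

[2] H. Wang and A. Banerjee, "Online alternating direction method (longer version)," arXiv:1306.3721, 2013.

[3] H. Ouyang, N. He, and A. Gray, "Stochastic ADMM for nonsmooth optimization," arXiv:1211.0632, 2012.

[4] H. Lu and J. Yang, "On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM," arXiv:2305.02165, 2023.

[5] J. Eckstein and D. P. Bertsekas, "On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators," *Math. Program.*, vol. 55, pp. 293–318, 1992.

[6] D. P. Bertsekas, "Incremental proximal methods for large scale convex optimization," *Math. Program.*, vol. 129, pp. 163–195, 2011.

[7] G. Chen and M. Teboulle, "Convergence analysis of a proximal-like minimization algorithm using Bregman functions," *SIAM J. Optim.*, vol. 3, no. 3, pp. 538–543, 1993.

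[8] I. Csiszár and G. Tusnády, "Information geometry and alternating minimization procedures," *Statistics & Decisions*, Supplement Issue 1, pp. 205–237, 1984.

[9] A. Chambolle and T. Pock, "On the ergodic convergence rates of a first-order primal-dual algorithm," *Math. Program.*, vol. 159, pp. 253–287, 2016.
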